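# The Price of Leading a Best-Response Teammate of Unknown Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that joins an ad hoc team rarely knows how its teammate learns. Stone, Kaminka, and Rosenschein showed how to lead a teammate that best responds to the last $m$ actions it has seen and acts randomly with probability $\epsilon$, provided that $m$ and $\epsilon$ are known. They asked for strategies that cope with unknown values. We consider any known common-payoff matrix game, started from a repeated action that has a unique best response. We give a single strategy, told neither $m$ nor $\epsilon<1$, whose expected cost is at most $9/4$ times that of the optimal informed leader, plus $o(m)$. The factor is $2$ if the teammate's initial action is a best response to no other action. We prove that $2$ cannot be improved on this class of games, even by a randomized leader that knows $\epsilon$ and knows $m$ to within an arbitrarily small fixed percentage. For leaders that cannot observe the teammate, but know $\epsilon$ and know $m$ to within a factor $r>1$, the best asymptotic factor is exactly $\max\{2,r\}$.

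## 1 Introduction

A robot added to a warehouse crew may find that its new partner has settled into a poor division of labor. The two share no communication protocol, but the partner adapts to what it sees, so the newcomer can change the routine by example. The cheapest way to do so may pass through several intermediate routines. How long each must be kept up depends on how much the partner remembers, which a newcomer is unlikely to know.

Stone, Kaminka, and Rosenschein [1] modeled this kind of leading as a repeated common-payoff game. *Agent B* best responds to the last $m$ actions of *Agent A*, except that it acts randomly with probability $\epsilon$. Agent A minimizes the team's total shortfall from the best expected payoff. Their algorithm requires both parameters, and their paper ends with the problem of leading when the parameters are unknown.

Eventual success is easy, since Agent A can repeat its part of the best joint action forever. The difficulty lies in the cost. That strategy can be arbitrarily more expensive than the optimal one. Experiments that reveal $m$ have a cost of their own, and they overwrite the memory that Agent A is trying to shape.

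In this paper, we show that not knowing the teammate costs only a small constant factor, whatever the size and payoffs of the game. We assume throughout that Agent A knows the game, that $\epsilon<1$, and that Agent B's memory initially contains a single action with a unique best response. The factors below are asymptotic in $m$.

- One deterministic strategy, given no information about $m$ or $\epsilon$, comes within a factor $9/4$ of the informed optimum. The factor is $2$ in *separated* games, where Agent B's initial action is a best response to no other action of Agent A (Theorem 1).
- No strategy guarantees a factor below $2$ in separated games, even if it knows $\epsilon$ and knows $m$ to within, say, one percent (Theorem 2). The obstacle is lack of information, so computing power does not help.
- If Agent A knows $\epsilon$, knows $m$ to within a factor $r>1$, and must fix its actions in advance, the best factor is exactly $\max\{2,r\}$ (Theorem 3).

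Thus, in the worst case over separated games, knowing $m$ to within one percent is worth no more than knowing nothing about it. For games that are not separated, when nothing is known about $m$, we leave the gap between $2$ and $9/4$ open.

Section 2 gives the model and an example. Section 3 presents the algorithm and the proofs. Section 4 discusses earlier work, and Section 5 concludes.

## 2 Formalism and Example

The agents repeatedly play an $x\times y$ common-payoff matrix $M$, with $y\ge2$. Agent A plays the row $\alpha_t$ at step $t=1,2,\dots$, and $\alpha_t=a_0$ for $t\le0$. **We assume that $a_0$ has a unique best response, $b_0$.**

Agent B has parameters $m\ge1$ and $\epsilon\in[0,1)$. Its *memory* at step $t$ is $\alpha_{t-m},\dots,\alpha_{t-1}$, and its *belief* $p_t$ is the empirical distribution of these actions. It *intends* a best response $\beta_t$ to $p_t$, with ties broken by any fixed rule that depends only on the memory. Independently at each step, with probability $\epsilon$, it plays a uniformly random column instead. After each step, Agent A sees the column that was played.

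As in [1], the expected value of a joint action is
$$EV(a,b)=(1-\epsilon)M[a,b]+\frac{\epsilon}{y}\sum_{b'}M[a,b'].$$
Its *loss* is $c(a,b)=\max EV-EV(a,b)\ge0$. We identify actions with point distributions and extend $c$ linearly in its first argument. The best responses to $p$ are then the minimizers of $c(p,\cdot)$, and they do not depend on $\epsilon$. Let
$$\varphi(p)=\min_b c(p,b).$$
An action $a$ is a *target* if $\varphi(a)=0$. The targets can depend on $\epsilon$.

The cost of a strategy is
$$\mathrm{Cost}(m,\epsilon)=\mathbb E\sum_{t\ge1}c(\alpha_t,\beta_t).$$
We write $\mathrm{OPT}(m,\epsilon)$ for the least cost achievable with full knowledge of Agent B. Since $\beta_t$ depends only on Agent A's actions, this is the least cost of an action sequence.

Let $R$ be the closed convex set of beliefs to which $b_0$ is a best response. The game is *separated* if $a_0$ is the only action in $R$. This includes all coordination games in which each row has its own unique best response, such as the running example of [1].

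If $R$ contains a target, then $\mathrm{OPT}=0$. Otherwise $\mathrm{OPT}=\Theta(m)$, because Agent B intends $b_0$ for the first $\Omega(m)$ steps whatever Agent A does. An additive $o(m)$ is therefore negligible whenever leading costs anything at all. Asymptotic notation always refers to a fixed game and a fixed $\epsilon$.

For example, take $\epsilon=0$ and the following losses.

| | $b_0$ | $b_1$ |
|---|---|---|
| $a_0$ | 1 | 100 |
| $a_1$ | 2 | 4 |
| $a_2$ | 100 | 0 |

Playing the target $a_2$ at once costs about $50m$. Playing $a_1$ for $m$ steps first, to clear $a_0$ from the memory, reduces the total to about $4m$. But Agent B answers $a_1$ with $b_0$, so it gives no sign of when to move on. Moving on after $m/2$ steps costs about $26m$ in total, and moving on after $10m$ steps costs about $22m$.

Agent A can instead mix $a_1$ and $a_2$ in a ratio of just under $50:1$. This mixture lies barely outside $R$. Agent B therefore switches when $a_0$ has almost left its memory, which reveals $m$. The total cost is again about $4m$. Such mixtures are one ingredient of our algorithm.

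## 3 Finding Robust Strategies and Analysis

Section 3.1 bounds the informed optimum from below. Section 3.2 gives the strategy for unknown $m$ and $\epsilon$, and Section 3.3 shows that the factor $2$ is unavoidable. Section 3.4 treats leading without observation.

### 3.1 The Cost of Informed Leading

Evaluating the column $\beta_t$ at the next belief gives
$$m\bigl(\varphi(p_{t+1})-\varphi(p_t)\bigr)\le c(\alpha_t,\beta_t)-c(\alpha_{t-m},\beta_t).\tag{1}$$

For $\rho\ge1$, form a complete directed graph on Agent A's actions, with edge lengths
$$\ell_\rho(a,z)=\min_b\,[\,c(a,b)+\rho\,c(z,b)\,].$$
Let $U_\rho(a)$ be the distance from $a$ to the set of targets, and let $D_\rho=U_\rho(a_0)-\varphi(a_0)$.

**Lemma 1.** *For every $m$, $\;mD_\rho\le(1+\rho)\,\mathrm{OPT}(m,\epsilon)$.*

*Proof.* Extend $U_\rho$ linearly to beliefs. For an action sequence of finite cost, let $\Psi_t=U_\rho(p_t)-\varphi(p_t)$. The triangle inequality gives
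$$U_\rho(\alpha_{t-m})-U_\rho(\alpha_t)\le c(\alpha_{t-m},\beta_t)+\rho\,c(\alpha_t,\beta_t).$$
Adding (1) yields $m(\Psi_t-\Psi_{t+1})\le(1+\rho)c(\alpha_t,\beta_t)$. A sequence of finite cost eventually contains only targets, so eventually $\Psi_t\le0$. Since $\Psi_1=D_\rho$, summing over $t$ proves the claim. ∎

Our strategies move the belief along line segments. For distributions $p,q$, let $b(s)$ be a best response to $(1-s)p+sq$, and define
$$e(p,q)=\int_0^1c(q,b(s))\,ds .$$

**Lemma 2.**

*(a) For every column $b$, $\;e(p,q)\le c(p,b)+c(q,b)-\varphi(p)$.*

*(b) Fix $p$ and an action $z$. Suppose that Agent A plays $z$ in all but $o(m)$ of $m$ consecutive steps, and that the belief at the $j$th of these steps is $(1-j/m)p+(j/m)z+o(1)$, uniformly in $j$. Then these steps cost $m\,e(p,z)+o(m)$.*

*Proof.* The function $\psi(s)=\varphi((1-s)p+sq)$ is concave and piecewise linear. In the interior of each piece, every best response satisfies $c(q,b(s))=\psi(s)+(1-s)\psi'(s)$, which is constant on the piece. Integrating by parts gives $e(p,q)=2\int_0^1\psi-\varphi(p)$. Part (a) follows from $\psi(s)\le(1-s)c(p,b)+s\,c(q,b)$.

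For (b), take a closed interval inside a piece. The set of best responses is constant there, and all other columns are worse by a positive margin. An $o(1)$ perturbation therefore does not change the loss of $z$. Finitely many such intervals cover all but an arbitrarily small part of $[0,1]$. ∎

### 3.2 Unknown Memory and Random Action Rate

A *nontrivial plan* consists of distinct actions $z_1,\dots,z_l\notin R$ and an *opening* $q$ of one of two kinds.

- A *pure* opening is $q=z_1$. We set $\tau=\max\{s\in[0,1]:(1-s)a_0+sq\in R\}$, so that $0<\tau<1$.
- A *mixed* opening is $q=(1-\theta)a+\theta z_1$, where $a$ is an action in $R$ and $\theta\in[0,1)$ is as large as possible subject to $q\in R$. We set $\tau=1$.

The intention is to play $q,z_1,\dots,z_l$ for $m$ steps each and then stay at $z_l$. Agent B first leaves $b_0$ near step $\tau m$, which is in time to schedule the rest. The *value* of the plan is
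$$e(a_0,q)+e(q,z_1)+\sum_{i<l}e(z_i,z_{i+1}).$$

A *trivial plan* plays one action $z\in R$ forever. Its opening and last action are both $z$, and its value is $e(a_0,z)$.

The set of plans is finite and does not depend on $\epsilon$. Call a plan *best* if it has the least value among plans whose last action is a target, and let $V$ be that value.

**Lemma 3.** *For every $m$, $\;mV\le\frac94\mathrm{OPT}(m,\epsilon)$. In a separated game, $mV\le2\,\mathrm{OPT}(m,\epsilon)$.*

*Proof.* If $R$ contains a target, then $V=0$. Otherwise, let $\rho=1$ if the game is separated and $\rho=5/4$ if it is not. By Lemma 1, it suffices to show that $V\le D_\rho$.

Take a simple shortest path from $a_0$ to a target. Let $a$ be its last action in $R$, and let $z=z_1,\dots,z_l$ be the actions that follow. Lemma 2(a) gives
$$\sum_{i<l}e(z_i,z_{i+1})\le U_\rho(z)-\varphi(z).$$
Since $e(z,z)=\varphi(z)$, the plan with these actions and the pure opening has value at most $e(a_0,z)+U_\rho(z)$.

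**Case 1: $a=a_0$.** This is the only case in a separated game. By Lemma 2(a), $e(a_0,z)\le\ell_\rho(a_0,z)-\varphi(a_0)$, so the value is at most $D_\rho$.

**Case 2: $a\ne a_0$.** Let $b$ attain $\ell_\rho(a,z)$, and put $P=c(a,b)$, $Q=c(z,b)$, and $C=c(z,b_0)$. The first edge of the path has length at least $\varphi(a_0)$, so
$$D_\rho\ge P+\tfrac54Q+U_\rho(z).$$
Lemma 2(a) gives $e(a_0,z)\le C$. Hence the pure opening suffices unless $C>P+\frac54Q$, which we now assume.

Use the mixed opening $q=(1-\theta)a+\theta z$. Since $q\in R$, we have $e(a_0,q)=c(q,b_0)=\varphi(q)$. By Lemma 2(a),
$$e(a_0,q)+e(q,z)\le c(q,b)+Q=P+Q+\theta(Q-P).$$
It remains to show that $\theta(Q-P)\le Q/4$, and we may assume $Q>P$. Again because $q\in R$,
$$\theta C\le c(q,b_0)\le c(q,b)=(1-\theta)P+\theta Q.$$
Our assumption on $C$ turns this into $\theta(8P+Q)\le4P$. Therefore
$$\theta(Q-P)\le\frac{4P(Q-P)}{8P+Q}\le\frac Q4,$$
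where the last inequality is equivalent to $(Q-4P)^2\ge0$. ∎

Agent A must identify a best plan and time it correctly while observing only noisy actions. Algorithm 1 does so in *blocks*. Block $k$ has $k$ steps and ends at step $t_k=k(k+1)/2$. Agent A plays one action throughout each block.

A pure or trivial opening uses the same action in every block. For a mixed opening, let $\Gamma(k)=\theta k+k^{3/4}$. Block $k$ uses $z_1$ if $\lfloor\Gamma(k)\rfloor>\lfloor\Gamma(k-1)\rfloor$, and uses $a$ otherwise. By summation by parts, the number of plays of $z_1$ in the first $t$ steps of this schedule is
$$\theta t+\gamma t^{7/8}+O(\sqrt t)\tag{2}$$
for a constant $\gamma>0$. The small excess over $\theta t$ pushes the belief out of $R$.

**Algorithm 1** Lead($M$)

Start in mode PROBE with any plan $\pi$. For $k=1,2,\dots$:

1. Play block $k$ according to the mode.
   - PROBE: follow the opening of $\pi$.
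   - RUN: use the saved plan, and let $i=\min\{l,\lfloor t_{k-1}/\hat m\rfloor\}$. Follow its opening if $i=0$, and play its action $z_i$ otherwise.
   - HOLD: play the last action of $\pi$.
2. Let $\hat b_k$ be a most frequent action of Agent B in the block, and let $\mu_k$ be its frequency.
3. Make the following change of mode if it applies.
   - In PROBE, if $\pi$ is nontrivial and $\hat b_k\ne b_0$: save $\pi$, set $\hat m=t_k/\tau$, and enter RUN.
   - In RUN, if $t_k\ge(l+2)\hat m$: enter HOLD.
   - In HOLD, if $\pi$ is nontrivial and $\hat b_k=b_0$: enter PROBE.
4. Define $\hat\epsilon_k$ by $1-\hat\epsilon_k+\hat\epsilon_k/y=\max\{\mu_j:\sqrt k\le j\le k\}$.
5. Compute the losses using $\hat\epsilon_k$, and consider the plans whose last action has $\varphi\le k^{-1/7}$. Keep $\pi$ if it is among them and its value is within $k^{-1/7}$ of their minimum. Otherwise replace $\pi$ by a minimizer.

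The return from HOLD to PROBE repairs early false alarms. Step 5 is a shortest-path computation for each of $O(x^2)$ openings. For rational $M$, block $k$ therefore takes time polynomial in $k$ and the size of $M$.

**Theorem 1.** *Let $a_0$ have a unique best response, and let $\epsilon\in[0,1)$. Algorithm 1, which uses neither $m$ nor $\epsilon$, has finite expected cost for every $m$, and as $m\to\infty$,*
$$\mathrm{Cost}(m,\epsilon)\le\tfrac94\,\mathrm{OPT}(m,\epsilon)+o(m).$$
*In a separated game, $\frac94$ can be replaced by $2$.*

*Proof.* By Lemma 3, it suffices to prove finiteness and the bound $mV+o(m)$.

Represent the noise by independent symbols, each equal to "follow the intention" with probability $1-\epsilon$ and to any given column with probability $\epsilon/y$. Let $K\ge1$ be least such that, in every block $k\ge K$, every symbol has frequency within $k^{-1/3}$ of its probability. By Hoeffding's inequality, block $k$ fails this test with probability at most $2(y+1)\exp(-2k^{1/3})$. Hence $K$ has finite moments of all orders, and its law does not depend on $m$.

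Call block $k$ *steady* if Agent B intends the same column in all but at most $k^{2/3}$ of its steps. There is a constant $k_0$, depending only on $M$ and $\epsilon$, such that the following hold for $k\ge\max\{K^2,k_0\}$.

(i) If the intention is $b_0$ in all but at most $k^{2/3}$ steps of block $k$, then $\hat b_k=b_0$. If it is $b_0$ in at most $k^{2/3}$ steps, then $\hat b_k\ne b_0$. In either case, a rarely intended column has frequency at most $\epsilon/y+2k^{-1/3}<1/y$, so it cannot be most frequent.

(ii) If some block $j\in[\sqrt k,k]$ is steady, then $|\hat\epsilon_k-\epsilon|\le6k^{-1/6}$. Indeed, let $\mu=1-\epsilon+\epsilon/y$. Every block in this range has $\mu_j\le\mu+2j^{-1/3}$, and a steady one has $\mu_j\ge\mu-3j^{-1/3}$.

(iii) Over consecutive blocks in which the bound in (ii) holds, Step 5 always returns the same best plan. Indeed, $\varphi$ and the plan values are Lipschitz in $\epsilon$, so their estimation errors are $o(k^{-1/7})$. There are finitely many plans, so for large $k$ the plans that Step 5 would keep are exactly the best plans.

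**A bound for all outcomes.** Let $k_1=\max\{K^2,m^2,k_0\}$. Every block $k\ge k_1$ is steady, because the memory is constant after its first $m$ steps. From then on, $\pi$ is a fixed best plan.

A RUN that begins by block $k$ ends by block $O(k)$. If $\pi$ is trivial, Agent A plays its target as soon as any current RUN ends. If $\pi$ is nontrivial, its opening uses $z_1\notin R$ in some block between $k$ and $2k$, for all large $k$. By (i), any PROBE then ends, and HOLD is never left. In both cases, Agent A plays one target forever after block $O(k_1)$. The total loss is thus $O(K^4+m^4)$.

This proves finiteness. It also shows that the outcomes with $K>m^{1/20}$ contribute $o(1)$ to the expected cost.

**A bound when $K\le m^{1/20}$.** All estimates below are uniform over these outcomes. Agent B intends $b_0$ for the first $\Omega(m)$ steps, so block $\lceil\sqrt k\rceil$ is steady whenever $k\le m^{2/3}$. By (ii) and (iii), $\pi$ is a fixed best plan for $m^{1/10}\le k\le m^{2/3}$. These blocks extend to step $\Omega(m^{4/3})$.

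Any RUN begun before these blocks ends within $O(m^{1/5})$ steps. If $\pi$ is nontrivial, (i) then returns Agent A to PROBE. So, apart from the first $O(m^{1/5})$ steps, Agent A follows the opening of $\pi$ until it next enters RUN. While it does so, for $t\le m$,
$$p_t=(1-t/m)a_0+(t/m)q+o(1).$$

Suppose that $\pi$ is nontrivial. For $s<\tau$, the unique best response to $(1-s)a_0+sq$ is $b_0$. Hence RUN is not entered before step $(\tau-o(1))m$.

For a pure opening, the points with $s>\tau$ lie outside $R$. For a mixed opening, continued probing would make every memory between steps $m+O(m^{1/5})$ and $2m$ consist of $a$ and $z_1$ only. By (2), it would contain more than $\theta m$ copies of $z_1$, so its belief would lie outside $R$. Blocks here have length $O(\sqrt m)$. In both cases, (i) shows that RUN is entered at step $(\tau+o(1))m$, and thus $\hat m=(1+o(1))m$.

Up to $o(m)$ steps, Agent A therefore plays the opening for $m$ steps and then each $z_i$ for $m$ steps. A mixed opening meets $b_0$ in all but $o(m)$ steps, so it costs $m\,e(a_0,q)+o(m)$. Lemma 2(b) applies to every other stage, and also to a trivial plan. The loss until the memory contains only the target is $mV+o(m)$.

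From that point, the loss is zero as long as Agent A keeps playing the target. For a nontrivial plan, HOLD begins after that point, and by step $O(m)$. By induction, all later blocks are steady, (iii) keeps $\pi$ fixed, and (i) prevents any return to PROBE. So no further loss occurs. ∎

### 3.3 The Factor Two Is Unavoidable

We next construct games in which the informed leader fills Agent B's memory with runs of exactly the right length. Agent B does not react until this is almost complete. An uninformed leader must guess the length, and when it guesses wrong it pays a second time.

**Theorem 2.** *Let $\epsilon\in[0,1)$ and $\eta>0$. There is a separated game, with a unique optimal joint action and $\mathrm{OPT}=\Theta(m)$, such that the following holds for all large $N$. For every randomized strategy, even one depending on $\epsilon$ and $N$, some $m\in[N,(1+\eta)N]$ satisfies*
$$\mathrm{Cost}(m,\epsilon)\ge(2-\eta)\,\mathrm{OPT}(m,\epsilon).$$

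It suffices to specify a loss matrix $c$ with minimum zero. If $\bar c(a)$ is the mean of row $a$, then $M[a,b]=(\epsilon\bar c(a)-c(a,b))/(1-\epsilon)$ has exactly these losses. We may also let Agent A observe $\beta_t$ itself, since it could then simulate the noise.

Fix an integer $k\ge\max\{15000,16/\eta\}$, and let $n=k^9$. For $S\subseteq\{1,\dots,n\}$, put
$$w_S(j)=|S|/n+\mathbf 1[j\notin S]\in[1/n,2].$$
For nonnegative numbers $h_j$ with sum $h$, we have $\sum_jw_S(j)h_j=\sum_{j\in S}h/n+\sum_{j\notin S}h_j$. Hence
$$\min_S\sum_jw_S(j)h_j=\sum_j\min\{h_j,h/n\},\tag{3}$$
and a minimizing $S$ contains $j$ only if $h_j\ge h/n$.

The rows are $a_0,u_1,\dots,u_n,v_1,\dots,v_n,g$. The columns are $b_0$, $b^*$, one column $f_i$ for each index $i$, and two columns $s_S,d_S$ for each set $S$. The losses are as follows.

| | $b_0$ | $f_i$, for $j<i$; $j=i$; $j>i$ | $s_S$ | $d_S$ | $b^*$ |
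|---|---|---|---|---|---|
| $a_0$ | $1/2$ | $n$ | $n$ | $n$ | $n$ |
| $u_j$ | $1$ | $2$; $\,1/n$; $\,1$ | $1+\frac{w_S(j)-1}{k}$ | $n$ | $n$ |
| $v_j$ | $n$ | $1$; $\,1/n$; $\,2$ | $1+\frac{w_S(j)-1}{k}$ | $w_S(j)$ | $1$ |
| $g$ | $n$ | $n$ | $n$ | $n$ | $0$ |

The game is separated, and its only zero is $(g,b^*)$. The *score* of a column $b$ at step $t$ is $m\,c(p_t,b)$, so Agent B intends a column of least score. We write $\#(a)$ for the number of copies of $a$ in the memory, and $h_j=\#(u_j)+\#(v_j)$.

**Lemma 4.** *For large $m$, $\;\mathrm{OPT}(m,\epsilon)\le(1+1/k)m$.*

*Proof.* Choose $m_j\in\{\lfloor m/n\rfloor,\lceil m/n\rceil\}$ with sum $m$, and play
$$u_1^{m_1}\cdots u_n^{m_n}\;v_1^{m_1}\cdots v_n^{m_n}\;g\,g\,g\cdots.$$

During the first $m$ steps, $b_0$ has score at most $m$, while $d_S$ and $b^*$ have score $nm$. The remaining columns have score at least $n\,\#(a_0)$. So each step costs $1$, except for at most $m/n$ steps that cost at most $2$.

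During the next $m$ steps, $h_j=m_j$ for all $j$. While $v_i$ is played, $f_i$ has score $m-(1-1/n)m_i$. Except at the first step of that run, the memory contains both $u_i$ and $v_i$. Every other $f_j$ then has score at least $m-(1-1/n)m_j+1$, which is larger. By (3), all remaining columns have score at least $m-n$. So $f_i$ is the unique best response, and these $m$ steps cost at most $m/n+n^2$.

When $g$ is first played, the score of $b^*$ exceeds the minimum by at most $m/n+n$. Each replacement of a $v$ by $g$ improves $b^*$ by at least $n-1$ relative to every $f_i$, $s_S$, and $d_S$. The score of $b_0$ stays at $nm$. So the plays of $g$ cost at most $2m/n+3n$.

The total is at most $(1+4/n)m+n^2+3n$. ∎

Now fix a deterministic strategy, and let $m\in[N,(1+1/k)N]$. Let $\sigma$ be the sequence that the strategy plays if it only ever observes $b_0$, with $\sigma_t=a_0$ for $t\le0$. This sequence does not depend on $m$.

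In Lemmas 5–7 we consider a play of total loss at most $2m$. Summing (1) shows that the score of $\beta_t$ never exceeds $m/2+2m$. Consequently,
$$\text{at most }3m/n\text{ entries of the memory have loss }n\text{ against }\beta_t.\tag{4}$$

Let $T$ be the first step with $\beta_T\ne b_0$. Earlier steps cost at least $1/2$ each, so $T\le4m+1$. Before $T$, Agent A follows $\sigma$, and it plays at most $2m/n$ actions from $\{v_1,\dots,v_n,g\}$.

Call step $t$ *light, with index $i$,* if $\beta_t=f_i$ and $h_i<km/n$. At a light step, the contents of the memory are almost determined. Let $\nu=3k^{-7}$.

**Lemma 5.** *At a light step with index $i$,*
$$\sum_j\Bigl|\#(u_j)-\tfrac mn\mathbf 1[j>i]\Bigr|+\sum_j\Bigl|\#(v_j)-\tfrac mn\mathbf 1[j<i]\Bigr|\le\nu m .$$

*Proof.* Let
$$h=\sum_jh_j,\qquad Z=\sum_{j<i}\#(u_j)+\sum_{j>i}\#(v_j),\qquad \Delta=\tfrac12\sum_j|h_j-h/n|.$$
The score of $f_i$ is at least $n(m-h)+h-h_i+Z$. By (3), the best $s_S$ has score $n(m-h)+h-\Delta/k$. Thus $Z+\Delta/k\le h_i<km/n$, and so $Z+\Delta\le k^2m/n$. By (4), $m-h\le3m/n$. The sum in the lemma is at most
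$$h_i+2Z+\sum_j|h_j-m/n|\le h_i+2Z+2\Delta+(m-h)\le(k+2k^2+3)\frac mn\le\nu m.\qquad∎$$

Divide the indices into $k$ *groups* of $n/k$ consecutive indices each. Call the multiples of $\lfloor N/(2k)\rfloor$ in $[-2N,6N]$ *grid points*. Call $m$ *lucky* if, for some group $G$ and grid points $P<P'$, the number
$$W=\bigl|\{t\in[P,P'):\sigma_t=u_j\text{ for some }j\in G\}\bigr|$$
satisfies $|W-m/k|\le3\nu m$.

Few values are lucky. For large $N$ there are at most $20k$ grid points, and hence at most $400k^3$ triples $(G,P,P')$. Each triple determines $W$ and requires $|m-kW|\le18k^{-6}N$. The number of lucky values is therefore at most
$$400k^3(36k^{-6}N+1)\le N/k^2$$
for large $N$. This is at most a $1/k$ fraction of the integers in $[N,(1+1/k)N]$.

**Lemma 6.** *If $m$ is not lucky, the light steps in $[T,T+m)$ have at most $6n/k$ distinct indices.*

*Proof.* Otherwise their indices meet at least seven groups. We can then choose light steps $t_1,\dots,t_4\in[T,T+m)$ with indices $i_1<\dots<i_4$, and groups $G_1,G_2,G_3$ such that $G_r$ lies strictly between $i_r$ and $i_{r+1}$.

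By Lemma 5, the number of $v$'s from $G_r$ in the memory is at most $\nu m$ at step $t_r$, and at least $m/k-\nu m$ at step $t_{r+1}$. During $[T,T+m)$, only entries from before $T$ leave the memory, and at most $2m/n$ of those are $v$'s. So $t_r$ must precede $t_{r+1}$, and
$$t_{r+1}-t_r\ge m/k-2\nu m\ge N/(2k).$$

Let $E(t)$ count the $u$'s from $G_2$ played during $[t-m,T)$. This function is nonincreasing. At step $t_3$, the memory contains at most $\nu m$ of the $u$'s from $G_2$, and these include all that were played during $[T,t_3)$. Applying Lemma 5 at $t_1$ and $t_2$ as well, we obtain
$$E(t_3)\le\nu m,\qquad m/k-2\nu m\le E(t_2)\le E(t_1)\le m/k+\nu m.$$

Choose grid points $P\in[t_1-m,t_2-m]$ and $P'\in[t_3-m,t_4-m]$. Since $P'<T$, the play agrees with $\sigma$ on $[P,P')$. For the triple $(G_2,P,P')$, we thus have $W=E(P+m)-E(P'+m)$, which is within $3\nu m$ of $m/k$. So $m$ is lucky, a contradiction. ∎

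**Lemma 7.** *If $m$ is not lucky, the total loss is at least $(2-12/k)m$.*

*Proof.* We charge three disjoint classes of steps:

- An *early* step plays a $u$ before $T$.
- A *late* step plays a $u$ at or after $T$, or plays a $v$ at any time.
- A *goal* step plays $g$.

At step $T$, the memory has at most $3m/n$ copies of $a_0$, by (4), and at most $2m/n$ entries that are $v$'s or $g$. Every other entry comes from an early step of loss $1$. So the early steps cost at least $(1-1/k)m$.

Let $t^*$ be the first step that either has $\beta_{t^*}=b^*$, or is light and at least $T+m$. It exists because the total loss is finite. Let $Y_j(t)$ count the late steps before $t$ that play $u_j$ or $v_j$, and put
$$\Pi=\sum_j\min\{Y_j(t^*),m/n\}.$$
We claim that
$$\Pi+(\text{loss of the goal steps})\ge(1-1/k)m.\tag{5}$$

**Case 1: $t^*$ is light and $t^*\ge T+m$.** All $u$'s and $v$'s in the memory come from late steps, so $Y_j(t^*)\ge h_j$. Lemma 5 gives $\Pi\ge(1-1/n-\nu)m$.

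**Case 2: $\beta_{t^*}=b^*$.** Each $g$ in the memory was played at loss $n$. So the goal steps cost at least $n\,\#(g)$, and $\#(g)\le2m/n$. Together with (4), this gives $\sum_j\#(v_j)\ge(1-5/n)m$. Comparing $b^*$ with the best $d_S$, using (3), gives
$$\sum_j\#(v_j)\le\sum_j\min\{\#(v_j),m/n\}+n\,\#(g)\le\Pi+n\,\#(g).$$
This proves (5).

It remains to show that the late steps cost almost $\Pi$. Let $\kappa=(1-3/n)m/n$. Call an index $j$ *discounted* if $\beta_t=f_j$ and $Y_j(t)<\kappa$ at some step $t<t^*$.

If such a step is light, it lies in $[T,T+m)$. By Lemma 6, this accounts for at most $6n/k$ indices. If it is not light, the memory contains more than $(k-1)m/n$ early copies of $u_j$. These were all in the memory at step $T$, so this accounts for at most $n/(k-1)$ indices. In total, at most $8n/k$ indices are discounted.

Suppose that $j$ is not discounted, and consider a late step $t<t^*$ that plays $u_j$ or $v_j$ while $Y_j(t)<\kappa$. We claim that it costs at least $1-1/k$. Since $\beta_t\ne f_j$, a smaller loss requires the joint action $(v_j,d_S)$ with $j\in S$. But then (3) and (4) give
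$$Y_j(t)\ge\#(v_j)\ge\frac1n\sum_i\#(v_i)\ge\kappa,$$
a contradiction. The late steps therefore cost at least
$$\Bigl(1-\frac1k\Bigr)\sum_{j\text{ not discounted}}\min\{Y_j(t^*),\kappa\}\ \ge\ \Pi-\frac{3m}n-\frac{8m}k-\frac mk\ \ge\ \Pi-\frac{10m}k .$$
Adding the early and goal steps, and using (5), proves the lemma. ∎

*Proof of Theorem 2.* Draw $m$ uniformly from the integers in $[N,(1+1/k)N]$. The bound in Lemma 7 also holds for plays whose loss exceeds $2m$. So every deterministic strategy satisfies
$$\mathbb E_m[\mathrm{Cost}/m]\ge(1-1/k)(2-12/k)\ge2-14/k.$$
Averaging over its random choices gives the same bound for a randomized strategy. Hence some $m$ has $\mathrm{Cost}\ge(2-14/k)m$. By Lemma 4, this is at least $(2-16/k)\,\mathrm{OPT}$. ∎

### 3.4 Leading Without Observation

The solutions in [1] are action sequences fixed in advance. We now determine how robust such a sequence can be.

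**Theorem 3.** *Let $r>1$, let $\epsilon\in[0,1)$ be known, and suppose that $m$ is known only to lie in $[N,rN]$.*

*(a) In every game, some action sequence satisfies, for all $m$ in this range,*
$$\mathrm{Cost}(m,\epsilon)\le\max\{2,r\}\,\mathrm{OPT}(m,\epsilon)+x\max c .$$

*(b) For every $\eta>0$, there is a game with $\mathrm{OPT}=\Theta(m)$ such that, for all large $N$, every randomized choice of action sequence has $\mathrm{Cost}\ge(\max\{2,r\}-\eta)\,\mathrm{OPT}$ for some $m$ in this range.*

*Proof.* (a) Let $a_0=z_0,z_1,\dots,z_l$ be a simple shortest path to a target under $\ell_1$. Play each of $z_1,\dots,z_l$ for $\lfloor rN\rfloor$ steps, and then play $z_l$ forever.

As the belief moves along a segment toward $z$, the loss of $z$ against a best response cannot increase. Indeed, the score difference between a later best response and an earlier one is linear along the segment. It is nonnegative at the earlier point and nonpositive at the later one, so it is nonpositive at $z$.

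The first $m$ steps of stage $i$ therefore cost at most $m\,e(z_{i-1},z_i)+\max c$. The remaining steps, of which there are at most $(r-1)m$, cost $\varphi(z_i)$ each. Let $\Phi=\sum_{i\ge1}\varphi(z_i)$. By Lemma 2(a), the total cost is at most
$$m\bigl(D_1+(r-2)\Phi\bigr)+x\max c.$$
Since $\ell_1(a,z)\ge\varphi(a)+\varphi(z)$, we have $D_1\ge2\Phi$. The first term is thus at most $\max\{1,r/2\}\,mD_1$, and Lemma 1 applies.

(b) Theorem 2 gives the bound $2$. For the bound $r$, fix a small $\delta>0$, let $H=4r/\delta^2$, and use the following losses.

| | $b_0$ | $b^*$ |
|---|---|---|
| $a_0$ | $1$ | $H$ |
| $u$ | $1$ | $1$ |
| $g$ | $H$ | $0$ |

Playing $u$ for $m$ steps and then $g$ shows that $\mathrm{OPT}\le m+H$. Let $m'=\lfloor rN\rfloor$, and let $Y$ count the plays of $g$ in the first $\lfloor(1-\delta)m'\rfloor$ steps.

**Case 1: $\mathbb EY\ge\delta m'$.** Take $m=m'$. During these steps $\#(a_0)\ge\delta m'$, so Agent B intends $b_0$ as long as $\#(g)<\delta m'/2$. The loss is at least $H\min\{Y,\delta m'/2\}\ge H\delta Y/2$. Its expectation is at least $2rm'$, which exceeds $r\cdot\mathrm{OPT}$ for large $N$.

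**Case 2: $\mathbb EY<\delta m'$.** Take $m=N$. Every action other than $g$ has loss at least $1$, so the expected cost is at least $(1-2\delta)m'-1$. The ratio to $\mathrm{OPT}$ is at least $(1-2\delta)r-o(1)$. ∎

## 4 Related Work

The model and the question studied here are due to Stone, Kaminka, and Rosenschein [1], and they belong to the wider program of ad hoc teamwork [2]. The journal treatment [3] shows that computing an optimal sequence for a known teammate is NP-hard when the memory is part of the input. Agmon and Stone [4] extend the model to several teammates. The closest work on uncertainty is that of Agmon, Barrett, and Stone [5], who study uncertain teammate behavior and recursive models of the teammate. We know of no earlier guarantee for unknown $m$ and $\epsilon$ whose factor is independent of the game, and of no corresponding lower bound.

Learning against unknown bounded-memory agents has been studied by Powers and Shoham [6] and, for teammates, by Chakraborty and Stone [7]. Masoumian and Wright [8] handle an unknown memory length with regret $\tilde O(\sqrt T)$ over $T$ steps and an exponential dependence on the memory. These results cover more general partners and concern long-run performance. In our model, the optimal long-run payoff is easy to attain, and the entire problem is the finite cost of reaching it.

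A separate literature considers how to exploit a learner in general-sum games [9, 10]. Ahmadi, Blum, Chakarov, and Dutz [11] treat count-based learners with a given memory length. They obtain half of the optimal total payoff, and they also consider learning an unknown rule from a given family. A factor on total payoff does not bound the shortfall that we measure, since total payoff grows with the horizon.

Several of our tools are standard. The comparison with an informed optimum follows competitive analysis [12], and the averaging in Theorem 2 is Yao's principle [13]. Inequality (1) is a sliding-window form of the one-step comparison used to analyze follow-the-leader algorithms [14].

## 5 Conclusion and Future Work

We have shown that a best-response teammate can be led nearly optimally without knowing its memory size or its random action rate. In any known game, started from an action with a unique best response, one strategy comes asymptotically within a factor $9/4$ of the informed optimum for every $\epsilon<1$. For separated games, the best factor is exactly $2$. It is also exactly $2$ for all games when $\epsilon$ is known and $m$ is known to within a factor $r\in(1,2]$. For larger $r$, the best factor for fixed action sequences is $r$, whereas observing the teammate keeps it at most $9/4$.

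The exact factor for games that are not separated, with no information about $m$, remains open between $2$ and $9/4$. The games in Theorem 2 are very large, so smaller factors may be possible when the agents have few actions. The additive term in Theorem 1 depends on the game and can dominate for short memories. Finally, it would be valuable to know which guarantees survive when the teammate weights its observations unequally, or when its initial memory is also unknown.

## References

1. P. Stone, G. A. Kaminka, and J. S. Rosenschein. Leading a best-response teammate in an ad hoc team. *AAMAS Workshop on Agent-Mediated Electronic Commerce*, 2009.
2. P. Stone, G. A. Kaminka, S. Kraus, and J. S. Rosenschein. Ad hoc autonomous agent teams: Collaboration without pre-coordination. *AAAI*, 2010.
3. P. Stone, G. A. Kaminka, S. Kraus, J. S. Rosenschein, and N. Agmon. Teaching and leading an ad hoc teammate: Collaboration without pre-coordination. *Artificial Intelligence* 203:35–65, 2013.
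4. N. Agmon and P. Stone. Leading ad hoc agents in joint action settings with multiple teammates. *AAMAS*, 2012.
5. N. Agmon, S. Barrett, and P. Stone. Modeling uncertainty in leading ad hoc teams. *AAMAS*, 2014.
6. R. Powers and Y. Shoham. Learning against opponents with bounded memory. *IJCAI*, 2005.
7. D. Chakraborty and P. Stone. Cooperating with a Markovian ad hoc teammate. *AAMAS*, 2013.
8. A. Masoumian and J. R. Wright. Model selection for average reward RL with application to utility maximization in repeated games. arXiv:2411.06069, 2024.
9. Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.
10. A. Assos, Y. Dagan, and C. Daskalakis. Maximizing utility in multi-agent environments by anticipating the behavior of other learners. arXiv:2407.04889, 2024.
11. S. Ahmadi, A. Blum, D. Chakarov, and M. Dutz. On the power of deception in repeated games. arXiv:2607.23049, 2026.
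12. D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM* 28(2):202–208, 1985.
13. A. C. Yao. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.
14. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71(3):291–307, 2005.
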